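# Stepsizes cannot accelerate the alternating and extragradient algorithms for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained, in the worst case, by choosing the stepsizes of two standard projection algorithms for the split equality problem: Moudafi's alternating CQ algorithm and the extragradient algorithm of Dong and He, both with exact projections. The stepsizes may be arbitrarily large and may depend on the problem in any way. We require only that they are nonnegative and that the two stepsizes of one iteration differ by at most a fixed factor. For every $n$ we construct one polyhedral problem, of dimension depending on $n$, on which every such choice leaves a squared residual of at least $c/n$ throughout the first $n$ iterations. The Armijo-like search and the constant stepsize are therefore already optimal in order. For affine sets, the optimal order of the extragradient algorithm with equal stepsizes is $n^{-4/3}$. For the simultaneous algorithm, we show that the best self-adaptive stepsizes have exactly the same worst-case error as the best random stepsizes drawn in advance have in expectation.

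**Key Words and Phrases:** Split equality problem, self-adaptive stepsize, extragradient algorithm, alternating CQ algorithm, lower complexity bound.

**2020 Mathematics Subject Classification:** 47J25, 65K10, 90C25, 90C60.

## 1. Introduction

Let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [14] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

It contains the split feasibility problem of Censor and Elfving [5], and it models two agents or subdomains that interact through a common interface.

Three projection algorithms are basic to the subject. The alternating CQ algorithm [14] is

$$\begin{cases}x_{k+1}=P_C\big(x_k-\sigma_kA^*(Ax_k-By_k)\big),\\ y_{k+1}=P_Q\big(y_k+\tau_kB^*(Ax_{k+1}-By_k)\big).\end{cases}\tag{1.2}$$

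The simultaneous algorithm of Byrne and Moudafi [4] is

$$\begin{cases}x_{k+1}=P_C\big(x_k-\tau_kA^*(Ax_k-By_k)\big),\\ y_{k+1}=P_Q\big(y_k+\tau_kB^*(Ax_k-By_k)\big).\end{cases}\tag{1.3}$$

Following Qu and Xiu [16], Dong and He [6] studied the extragradient algorithm

$$\begin{cases}u_k=P_C\big(x_k-\sigma_kA^*(Ax_k-By_k)\big), & v_k=P_Q\big(y_k+\sigma_kB^*(Ax_k-By_k)\big),\\ x_{k+1}=P_C\big(x_k-\tau_kA^*(Au_k-Bv_k)\big), & y_{k+1}=P_Q\big(y_k+\tau_kB^*(Au_k-Bv_k)\big),\end{cases}\tag{1.4}$$

which goes back to Korpelevich [10]. They choose $\sigma_k=\tau_k$ by an Armijo-like search, so that no operator norm is needed. Many other self-adaptive rules have been proposed for algorithms of these types; see for instance [12, 19]. Besides avoiding the norms, such rules can take steps far longer than the classical bounds allow. It is natural to ask whether some rule can turn this freedom into a better order of convergence.

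For one-stage methods it can. Young [18] accelerated gradient descent on quadratics by stepsizes alone, and Altschuler and Parrilo did so for smooth convex functions [1] and, with random steps, for separable ones [2]. A version for unknown smoothness constants is given in [21]. The silver stepsizes also work for the proximal gradient method [3]. Hence (1.3) can reach $\|Ax_n-By_n\|^2=O(n^{-\log_2(1+\sqrt2)})$, with exponent about $1.27$, for arbitrary convex sets.

The available lower bounds do not settle the question for (1.2) and (1.4). The general bound for first-order methods is only of order $n^{-2}$ [15]. The extragradient bounds of [8] concern bilinear saddle point problems and restricted stepsizes. The long-step obstructions of [9, 13] concern gradient descent with a schedule fixed in advance. Their hard problem is chosen after the schedule, so they say nothing about a rule that responds to the problem.

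In this paper we answer the question for (1.2) and (1.4). We call the stepsizes *$\Lambda$-admissible* if

$$\sigma_k,\tau_k\ge0,\qquad \sigma_k\le\Lambda\tau_k,\qquad \tau_k\le\Lambda\sigma_k\qquad(k\ge0),$$

where $\Lambda\ge1$ is a fixed integer. The algorithms of [6, 14] have $\Lambda=1$. We construct a single problem on which both algorithms make no progress whenever the average of their admissible stepsizes exceeds a constant depending only on $\Lambda$. It follows that $1/n$ is the optimal worst-case order of the squared residual. The problem is chosen before the stepsizes, so the bound covers every line search, every randomized rule, and even rules that know the solution. In particular, the correction step in (1.4), which supports the Armijo-like search in [6], also rules out the acceleration available to (1.3).

The proof uses a chain in which each long step activates a new coordinate. Such chains are classical in lower bounds [15], and the use of overshooting long steps is found in [9, 13]. Two further ingredients are needed here. First, a long step acts twice within one iteration of (1.2) or (1.4), which produces a large amplification. Second, this amplification pays for taking a weighted direct sum over all chains that any stepsize sequence could require.

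Section 2 contains the preliminary facts and the matching upper bounds. Section 3 proves the lower bounds. Section 4 finds the optimal order of (1.4) for affine sets, and Section 5 treats (1.3). The relaxed algorithms, which replace $C$ and $Q$ by half-spaces, are not considered.

## 2. Preliminaries

By a *normalized problem* we mean a consistent SEP with $\|A\|,\|B\|\le1$, together with a starting point $(x_0,y_0)\in C\times Q$ at distance at most $1$ from some solution. Every consistent problem with a starting point in $C\times Q$ takes this form after scaling. We write

$$z_k=(x_k,y_k),\qquad K(x,y)=Ax-By,\qquad r_k=\|Kz_k\|.$$

An iteration with zero stepsizes leaves $z_k$ unchanged.

**Lemma 2.1.** *Let $\mathcal P_\iota$ be finitely or countably many normalized problems, and let $W_\iota\ge0$ with $\sum_\iota W_\iota\le1$. There is a normalized problem, denoted by $\bigoplus_\iota W_\iota\mathcal P_\iota$, on which each of (1.2), (1.3), (1.4), with any stepsizes, satisfies*

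$$r_k^2=\sum_\iota W_\iota\, r_k(\mathcal P_\iota)^2 .$$

*Here every $\mathcal P_\iota$ is run with those same stepsizes.*

*Proof.* Translate each problem so that the solution in the definition of normalization is the origin. Multiply its sets and starting point by $\sqrt{W_\iota}$, which multiplies its iterates by $\sqrt{W_\iota}$. Now take Hilbert direct sums of the spaces and operators, and products of the sets. The projections and the algorithms act componentwise. □

The usual convergence proofs give the following upper bounds.

**Proposition 2.1.** *Consider a normalized problem.*

(i) *For (1.4) with the Armijo-like search of [6, Algorithm 3.1], with parameters $\gamma>0$ and $\rho,\mu\in(0,1)$, we have $\sum_{k\ge0}r_k^2\le 1/\underline\tau+4/(1-\mu^2)$, where $\underline\tau=\min\{\gamma,\mu\rho/2\}$.*

(ii) *For (1.2) with $\sigma_k=\tau_k=\gamma\in(0,1]$, we have $\sum_{k\ge1}r_k^2\le1/\gamma$.*

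*In both cases $\min_{k\le n}r_k^2=O(1/n)$, uniformly over normalized problems.*

*Proof.* Let $z^*=(x^*,y^*)$ be a solution with $\|z_0-z^*\|\le1$.

(i) Put $\hat z_k=(u_k,v_k)$. By [6, Lemma 3.1], $\tau_k\ge\underline\tau$. Keeping the term $\|K\hat z_k\|^2$ that is discarded in [6, (3.3)], inequality [6, (3.6)] becomes

$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-(1-\mu^2)\|z_k-\hat z_k\|^2-2\tau_k\|K\hat z_k\|^2 .$$

Sum over $k$ and use $r_k^2\le2\|K\hat z_k\|^2+4\|z_k-\hat z_k\|^2$.

(ii) We use the Lyapunov function of [14]. If $z'=P_\Omega(z-s)$ and $w\in\Omega$, then

$$\|z'-w\|^2\le\|z-w\|^2-\|z'-z\|^2-2\langle s,z'-w\rangle .$$

Apply this to both lines of (1.2), and put $\alpha_k=A(x_k-x^*)$ and $\beta_k=B(y_k-y^*)$. The two inner product terms add up to $\gamma$ times

$$\|\alpha_{k+1}\|^2-\|\alpha_k\|^2+\|\alpha_{k+1}-\alpha_k\|^2+\|\beta_{k+1}-\beta_k\|^2-\|\alpha_{k+1}-\beta_k\|^2-r_{k+1}^2 .$$

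Hence $E_k=\|z_k-z^*\|^2-\gamma\|\alpha_k\|^2\ge0$ satisfies $E_{k+1}\le E_k-\gamma r_{k+1}^2$. □

## 3. Lower bounds for the alternating and extragradient algorithms

Throughout this section the algorithm is (1.2) or (1.4), the stepsizes are $\Lambda$-admissible, and

$$\eta=\frac1{16\Lambda^2},\qquad \delta=\Lambda\eta=\frac1{16\Lambda}.$$

We begin with the basic family of problems. A *chain* is specified by an integer $N\ge0$ and numbers

$$\lambda_0,\dots,\lambda_N\in(0,1],\qquad M_0=1,\quad M_1,\dots,M_N>0,\qquad b_0,\dots,b_{N-1}\in(0,\infty].$$

Its variables are $x=(p_0,\dots,p_N;\,a_0,\dots,a_{N-1})$ and $y=(e_0,\dots,e_N;\,g_0,\dots,g_{N-1})$. Its data are

$$Ax=\big((\sqrt{\lambda_i}\,p_i)_{i\le N};\,(a_i)_{i<N}\big),\qquad By=\big((\sqrt{\lambda_i}\,e_i)_{i\le N};\,(g_i)_{i<N}\big),$$

$$C=\{x:\ a_i\ge p_i-b_i\ \ (i<N)\},\qquad Q=\{y:\ 0\le e_i\le M_i\ \ (i\le N),\ \ g_i\le e_{i+1}\ \ (i<N)\}.$$

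The starting point has $e_0=1$ and all other coordinates zero. The origin is a solution, so a chain is a normalized problem.

The coordinate $e_i$ will pull $p_i$ slowly towards the threshold $b_i$. A long step across this threshold raises $a_i$. The second half of the same iteration then raises $g_i$, and with it $e_{i+1}$. The bound $e_{i+1}\le M_{i+1}$ prevents later movements of the earlier coordinates from spoiling the next link.

To make this precise, consider an update with stepsize $s$ in which the residual is evaluated at a point marked by bars. Before projection, the increments are

$$\begin{aligned}p_i&:\ s\lambda_i(\bar e_i-\bar p_i), & a_i&:\ s(\bar g_i-\bar a_i),\\ e_i&:\ s\lambda_i(\bar p_i-\bar e_i), & g_i&:\ s(\bar a_i-\bar g_i).\end{aligned}\tag{3.1}$$

The projection $P_C$ acts separately on the pairs $(p_i,a_i)$. It leaves a pair unchanged if $p_i-b_i\le a_i$, and otherwise

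$$a_i^{\rm new}=\tfrac12(a_i+p_i-b_i).\tag{3.2}$$

The projection $P_Q$ acts separately on $e_0$ and on the pairs $(g_{i-1},e_i)$. Minimizing first over $g_{i-1}$ gives

$$e_i^{\rm new}=\operatorname{median}\big\{0,\ M_i,\ \max\{e_i,\tfrac12(g_{i-1}+e_i)\}\big\},\tag{3.3}$$

where the maximum is replaced by $e_0$ when $i=0$. In particular, whatever the value of $g_{i-1}$,

$$\min\{e_i,M_i\}\le e_i^{\rm new}\le M_i.\tag{3.4}$$

We say that link $i$ is *ready at time $l$* if $z_l$ has $e_i=M_i$, while its other coordinates of index $i$ and all its coordinates of larger index vanish. Thus link $0$ is ready at time $0$.

**Lemma 3.1.** *Suppose that link $i$ is ready at time $l$, that $i=N$ or $b_i=\infty$, and that $\lambda_i(\sigma_l+\dots+\sigma_{j-1})\le\eta$. Denote by $p^k$ and $e^k$ the values of $p_i/M_i$ and $e_i/M_i$ at time $k$. Then*

$$0\le p^k\le\delta,\qquad 1-\delta\le e^k\le1\qquad(l\le k\le j),\tag{3.5}$$

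$$p^{k+1}-p^k\ge\frac{\lambda_i\sigma_k}{2\Lambda}\qquad(l\le k<j).\tag{3.6}$$

*During these iterations $a_i$, $g_i$ and all coordinates of larger index stay zero.*

*Proof.* The last assertion follows from (3.1), since $P_C$ does not alter the pair $(p_i,a_i)$. Write $\lambda=\lambda_i$. We prove by induction that

$$0\le p^k,\ 1-e^k\le\Lambda\lambda(\sigma_l+\dots+\sigma_{k-1}),$$

which implies (3.5).

For (1.2) we have $p^{k+1}=p^k+\sigma_k\lambda(e^k-p^k)$, where $e^k-p^k\in[1-2\delta,1]$. By (3.4), $e^k-\tau_k\lambda\le e^{k+1}\le1$.

For (1.4), let $\hat p,\hat e$ be the corresponding values at $(u_k,v_k)$. Since $\sigma_k\lambda\le\eta\le\delta$, relations (3.1) and (3.4) give $\hat p\in[0,2\delta]$ and $\hat e\in[1-2\delta,1]$. Hence $p^{k+1}=p^k+\tau_k\lambda(\hat e-\hat p)$, where $\hat e-\hat p\in[1-4\delta,1]$. Again $e^k-\tau_k\lambda\le e^{k+1}\le1$.

In both cases the induction continues, and (3.6) holds because $1-4\delta\ge1/2$ and $\tau_k\ge\sigma_k/\Lambda$. □

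The next lemma finds a chain suited to a given stepsize sequence. The chain is taken from a discrete family, which will allow us to sum over all possibilities.

**Lemma 3.2.** *Fix $n\ge1$ and $t\ge1$. Let $j_1<\dots<j_N$ be the indices $k<n$ with $\sigma_k\ge t$, and put $j_0=-1$ and $j_{N+1}=n$. Let $h_0,\dots,h_N$ be positive integers with*

$$\sum_{j_i<k<j_{i+1}}\sigma_k\le th_i .$$

*Then there are integers $m_i\in[1,8\Lambda^2h_i]$, $0\le i<N$, such that the chain with parameters*

$$\lambda_i=\frac{\eta}{th_i},\qquad M_{i+1}=\frac{\eta^2t}{2h_i}M_i,\qquad b_i=\frac{m_i\,\eta}{4\Lambda h_i}M_i\tag{3.7}$$

*satisfies*

$$r_n^2\ge\frac{\eta}{4th_N}\prod_{i<N}\frac{\eta^4t^2}{4h_i^2}.\tag{3.8}$$

*Proof.* We choose $m_0,m_1,\dots$ in turn, maintaining the following property. Once $m_0,\dots,m_{i-1}$ are chosen, the iterates up to time $j_i+1$ do not depend on $b_i,\dots,b_{N-1}$, and link $i$ is ready at that time. This holds for $i=0$.

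Let $i<N$, and write $j=j_{i+1}$, $\lambda=\lambda_i$ and $h=h_i$, so that $t\lambda=\eta/h$. First run the algorithm with $b_i=\infty$, and use Lemma 3.1 with $l=j_i+1$. In both algorithms, the first update of $x$ in iteration $k$ gives $p_i/M_i$ the value

$$\pi^k=p^k+\sigma_k\lambda(e^k-p^k)$$

before projection. For $l\le k<j$ we have $\sigma_k<t$, so (3.5) and (3.6) give

$$\pi^k\le p^{k+1}+\sigma_k\lambda\Big(1-\frac1{2\Lambda}\Big)\le p^j+\frac\eta h\Big(1-\frac1{2\Lambda}\Big).$$

On the other hand, $\sigma_j\ge t$ and $e^j-p^j\ge1-2\delta$, so

$$\pi^j\ge p^j+\frac\eta h\Big(1-\frac1{8\Lambda}\Big).$$

Choose the integer $m_i$ so that

$$p^j+\frac\eta h\Big(1-\frac1{2\Lambda}\Big)<\frac{m_i\eta}{4\Lambda h}\le p^j+\frac\eta h\Big(1-\frac1{4\Lambda}\Big).$$

Since $0\le p^j\le\Lambda\eta$, we have $1\le m_i\le4\Lambda(\Lambda h+1)\le8\Lambda^2h$.

Now give $b_i$ the value in (3.7). Then $b_i/M_i$ exceeds $\pi^k$ and $p^{k+1}$ for all $l\le k<j$, so the iterates up to time $j$ are unchanged. In iteration $j$, however, $\pi^j-b_i/M_i\ge\eta/(8\Lambda h)$. By (3.2), the first update of $x$ produces

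$$\bar a_i\ge\frac{\eta M_i}{16\Lambda h}.$$

The vector $y_{j+1}$ is computed from the residual at $(x_{j+1},y_j)$ in (1.2), and at $(u_j,v_j)$ in (1.4). In either case that point has the coordinate $\bar a_i$ just found, its coordinate $\bar g_i$ is zero, and its coordinates of larger index vanish. Before the projection onto $Q$ we therefore have $e_{i+1}=0$ and

$$g_i=\tau_j\bar a_i\ge\frac t\Lambda\cdot\frac{\eta M_i}{16\Lambda h}=2M_{i+1}.$$

By (3.3), $e_{i+1}=M_{i+1}$ at time $j+1$. All other coordinates of index at least $i+1$ have received zero increments, and no threshold $b_{i'}$ with $i'>i$ has been reached. Thus link $i+1$ is ready, which completes the induction.

Finally, apply Lemma 3.1 to link $N$ between the times $j_N+1$ and $n$. At time $n$ we get $e_N-p_N\ge M_N/2$. Hence $r_n^2\ge\lambda_NM_N^2/4$, which is (3.8). □

Let $t_0$ be the smallest power of two with $t_0\ge2^{88}\eta^{-24}$, and put

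$$T=t_0\prod_{s=0}^\infty\Big(1+2(2^st_0)^{-1/32}\Big)<\infty .$$

These constants depend only on $\Lambda$. They are very large, and we make no attempt to optimize them.

**Lemma 3.3.** *For numbers $\sigma_0,\dots,\sigma_{n-1}\ge0$, put*

$$N(t)=\#\{k:\sigma_k\ge t\},\qquad S(t)=\sum_{\sigma_k<t}\sigma_k .$$

*If $\sum_k\sigma_k>Tn$, then there is a power of two $t\in[t_0,2Tn]$ such that $S(t)\le Tn$ and*

$$N(t)\ge1,\qquad S(t)\le N(t)\,t^{33/32}.\tag{3.15}$$

*Proof.* If (3.15) fails at $t$, then

$$S(2t)\le S(t)+2tN(t)\le S(t)\big(1+2t^{-1/32}\big).$$

Also $S(t_0)\le t_0n$. If (3.15) failed at every power of two $t\ge t_0$, we would obtain $\sum_k\sigma_k\le Tn$.

Let $t\ge t_0$ be the first power of two at which (3.15) holds. The same estimate gives $S(t)\le Tn$. If $t>t_0$, then $N(t/2)\ge1$ and (3.15) fails at $t/2$, so $t/2<S(t/2)\le Tn$. □

**Theorem 3.1.** *For every $\Lambda$ there is one normalized problem $\mathcal U$, in separable Hilbert spaces, with the following property. For both algorithms (1.2) and (1.4), every $n\ge1$ and all $\Lambda$-admissible stepsizes,*

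$$\sigma_0+\dots+\sigma_{n-1}>Tn\quad\Longrightarrow\quad r_n\ge1 .$$

*Proof.* Consider all indices

$$\iota=(t,N,h_0,\dots,h_N,m_0,\dots,m_{N-1}),$$

where $t\ge t_0$ and $h_i\ge1$ are powers of two, $N\ge1$, and the $m_i$ are integers with $1\le m_i\le8\Lambda^2h_i$. Let $\mathcal P_\iota$ be the chain (3.7), and put

$$W_\iota=t^{-1/2}\,2^{-N}\prod_{i\le N}\frac1{2h_i}\prod_{i<N}\frac1{8\Lambda^2h_i}.$$

Summing successively over the $m_i$, the $h_i$, $N$ and $t$ shows that $\sum_\iota W_\iota\le1$. Define $\mathcal U=\bigoplus_\iota W_\iota\mathcal P_\iota$. This problem does not depend on $n$, on the stepsizes or on the algorithm. Its initial residual is at most $\sqrt\eta<1$.

Suppose that $\sum_{k<n}\sigma_k>Tn$. Take $t$ from Lemma 3.3 and put $N=N(t)$. Let the $h_i$ be the smallest powers of two allowed in Lemma 3.2. By (3.15),

$$\frac1{N+1}\sum_{i\le N}h_i\le1+\frac{2S(t)}{(N+1)t}\le4t^{1/32}.$$

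The arithmetic–geometric mean inequality and $N+1\le2N$ give

$$\prod_{i\le N}h_i^4\le\big(4t^{1/32}\big)^{8N}=\big(2^{16}t^{1/4}\big)^N.$$

Choose the $m_i$ by Lemma 3.2, and keep only the resulting summand of $\mathcal U$. Then

$$\begin{aligned}r_n^2\ge W_\iota\,r_n(\mathcal P_\iota)^2&\ge\frac{\eta}{8t^{3/2}h_N^2}\prod_{i<N}\frac{\eta^5t^2}{8h_i^4}\\&\ge\frac{\eta}{8t^{3/2}}\big(2^{-19}\eta^5t^{7/4}\big)^N\ge\big(2^{-22}\eta^6t^{1/4}\big)^N\ge1 .\end{aligned}$$

The last inequality holds because $t\ge t_0$. □

**Theorem 3.2.** *Let $c=\eta/(32T)$.*

(i) *For every $n\ge1$ there is a normalized problem in finite-dimensional spaces, with polyhedral $C$ and $Q$, on which both (1.2) and (1.4) satisfy*

$$\|Ax_k-By_k\|^2\ge\frac cn\qquad(0\le k\le n)$$

*for all $\Lambda$-admissible stepsizes.*

(ii) *For every nonincreasing sequence $\varepsilon_n\ge0$ with $\sum_{n\ge1}\varepsilon_n\le1$, there is a normalized problem in separable Hilbert spaces on which both algorithms satisfy*

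$$\|Ax_n-By_n\|^2\ge c\,\varepsilon_n\qquad(n\ge1)$$

*for all $\Lambda$-admissible stepsizes.*

*Proof.* Let $\mathcal S_n$ be the chain with $N=0$ and $\lambda_0=\eta/(Tn)$. By Lemma 3.1,

$$\sigma_0+\dots+\sigma_{k-1}\le Tn\quad\Longrightarrow\quad r_k(\mathcal S_n)^2\ge\frac\eta{4Tn}.\tag{3.16}$$

(i) For a given $n$, the proof of Theorem 3.1 uses only indices with $t\le2Tn$, $N\le n$ and $h_i\le1+2Tn$. Let $\mathcal U_n$ be the finite sum over those indices, and take the problem $\frac12\mathcal U_n\oplus\frac12\mathcal S_n$.

Fix $k\le n$. Replacing all stepsizes from iteration $k$ onwards by zero, we may assume that $k=n$. If $\sum_{l<n}\sigma_l>Tn$, the first summand gives $r_n^2\ge1/2$. Otherwise (3.16) gives $r_n^2\ge\eta/(8Tn)$.

(ii) Put $\omega_j=2^j\varepsilon_{2^j}/4$ for $j\ge0$. Monotonicity gives $\sum_j\omega_j\le1/2$. Take the problem

$$\tfrac12\,\mathcal U\oplus\bigoplus_{j\ge0}\omega_j\,\mathcal S_{2^{j+1}},$$

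and let $2^j\le n<2^{j+1}$. If $\sum_{k<n}\sigma_k>Tn$, then $r_n^2\ge1/2$. Otherwise (3.16) gives

$$r_n^2\ge\frac{\omega_j\,\eta}{4T2^{j+1}}=c\,\varepsilon_{2^j}\ge c\,\varepsilon_n. \qquad\square$$

**Remark 3.1.** By Proposition 2.1, both parts are sharp up to the constant. The standard stepsizes attain the order $1/n$ and make $(r_n^2)$ summable. No admissible rule can guarantee any nonincreasing summable bound for all problems beyond a constant multiple of those allowed by (ii).

**Remark 3.2.** Some restriction on the ratio of the stepsizes is necessary. With $\sigma_k=0$, algorithm (1.4) becomes (1.3), which is accelerated by [3].

**Remark 3.3.** Algorithm (1.4) is the extragradient method for minimizing $\frac12\|Kz\|^2$ over $C\times Q$, and (1.2) is two-block cyclic projected gradient descent for the same function. Theorem 3.2(i) is thus also a lower bound for these two methods on convex quadratic programs.

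## 4. The extragradient algorithm for affine sets

The inequality constraints in Section 3 are essential. In this section we consider (1.4) with $\sigma_k=\tau_k$, and suppose that $C$ and $Q$ are closed affine subspaces.

Let $V$ be the subspace parallel to $C\times Q$, and let $H$ be the restriction of $P_VK^*K$ to $V$. For a normalized problem, $0\le H\le2I$. For any solution $z^*$,

$$z_n-z^*=\prod_{k<n}q(\tau_kH)(z_0-z^*),\qquad r_n^2=\langle H(z_n-z^*),z_n-z^*\rangle,\tag{4.1}$$

where $q(t)=1-t+t^2$. The polynomial $q$ has no real zero, so the Chebyshev stepsizes of [18] are not available. We use stepsizes following a power law, an idea applied to bilinear saddle point problems in [17].

**Lemma 4.1.** *The function $J(u)=\int_u^\infty t^{-7/4}\log q(t)\,dt$ satisfies $J(0)=0$ and $J(u)\ge0$ for $u\ge0$.*

*Proof.* We have $q(t)=(1+t^3)/(1+t)$, and for $0<\alpha<s$,

$$\int_0^\infty t^{-1-\alpha}\log(1+t^s)\,dt=\frac{\pi}{\alpha\sin(\pi\alpha/s)}.$$

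For $\alpha=3/4$, the values at $s=3$ and $s=1$ agree, so $J(0)=0$. The second assertion follows because $\log q$ is negative on $(0,1)$ and positive on $(1,\infty)$. □

**Theorem 4.1.** *Let $n\ge1$, and consider (1.4) with $\sigma_k=\tau_k\ge0$.*

(i) *Use the stepsizes $\frac12(n/k)^{4/3}$, $2\le k\le n$, together with $12n$ stepsizes equal to $\frac14$, in any order. After these $13n-1$ iterations, the squared residual is at most $9n^{-4/3}$ on every normalized problem with affine $C$ and $Q$.*

(ii) *There is a normalized problem with affine $C$ and $Q$ on which every choice of stepsizes gives $r_k^2\ge e^{-8}n^{-4/3}$ for all $k\le n$.*

*Proof.* (i) Let $\lambda\in(0,1]$ be a spectral value of $H/2$. Put $u=n^{4/3}\lambda$ and $\varphi(s)=\log q(us^{-4/3})$. By Lemma 4.1, $\int_0^\infty\varphi=0$.

The function $\varphi$ first decreases and then increases, and its minimum is $\log(3/4)$. Compare $\varphi(k)$ with the integral over $[k-1,k]$ on the decreasing part, and over $[k,k+1]$ on the increasing part. Exactly one unit interval in $[1,\infty)$ is omitted, so

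$$\sum_{k\ge2}\varphi(k)\le\int_1^\infty\varphi+\log\frac43=-\int_0^1\varphi+\log\frac43\le\log\frac{16}{9q(u)}.$$

Here we used $q(t)\ge\frac34q(u)$ for $t\ge u$.

Since $q(t)\ge e^{-t}$, we have $\sum_{k>n}\varphi(k)\ge-3n\lambda$. Since $q(\lambda/2)\le e^{-\lambda/4}$, the $12n$ short steps contribute a factor of at most $e^{-3n\lambda}$. The whole product in (4.1) is therefore at most $16/(9q(u))$. Finally, $q(u)\ge\max\{u,3/4\}$, so the squared residual is at most

$$2n^{-4/3}\Big(\frac{16}9\Big)^2\sup_{u\ge0}\frac u{q(u)^2}\le9n^{-4/3}.$$

(ii) Put $\lambda_*=n^{-4/3}$. Let $\nu$ be the measure $\lambda^{-7/4}d\lambda$ on $[\lambda_*,1]$, plus an atom of mass $4/3$ at $1$. Its total mass is $4n/3$.

For $\lambda\ge1$ we have $q(\tau\lambda)\le2\lambda^2q(\tau)$. Hence, for $\tau>0$,

$$\tau^{3/4}J(\tau)=\int_1^\infty\lambda^{-7/4}\log q(\tau\lambda)\,d\lambda\le\frac43\log q(\tau)+5 .$$

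By Lemma 4.1,

$$\int\log q(\tau\lambda)\,d\nu=\tau^{3/4}\big(J(\tau\lambda_*)-J(\tau)\big)+\frac43\log q(\tau)\ge-5 .$$

This lower bound also holds for $\tau=0$.

Let $\bar\nu=3\nu/(4n)$. Take $C=H_1=H_3=L^2(\bar\nu)$, let $A$ be multiplication by $\sqrt\lambda$, and put $Q=\{0\}$ and $x_0\equiv1$. Jensen's inequality gives

$$r_k^2=\int\lambda\prod_{l<k}q(\tau_l\lambda)^2\,d\bar\nu\ge\lambda_*\exp\Big(-\frac{15k}{2n}\Big)\ge e^{-8}n^{-4/3}. \qquad\square$$

## 5. The simultaneous algorithm

For (1.3) we do not determine the optimal order. The direct sum construction does, however, identify exactly what self-adaptivity can achieve. Define

$$V_n=\sup_{\mathcal P}\ \inf_{\tau\in[0,\infty)^n}r_n(\mathcal P,\tau)^2,$$

where $\mathcal P$ ranges over normalized problems. This is the worst-case error when the stepsizes are chosen with complete knowledge of the problem. Zero stepsizes show that $V_n\le2$.

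**Theorem 5.1.** *For algorithm (1.3) and every $n\ge1$,*

$$V_n=\min_\pi\ \sup_{\mathcal P}\int r_n(\mathcal P,\tau)^2\,d\pi(\tau),$$

*where $\pi$ ranges over the Borel probability measures on $[0,\infty)^n$.*

*Proof.* For every $\pi$, the supremum on the right is at least $V_n$. For the converse, let $\mathcal F$ be the set of functions $\tau\mapsto r_n(\mathcal P,\tau)^2$. They are continuous and nonnegative, and $\mathcal F$ is convex by Lemma 2.1. Multiplication by $\sqrt\lambda$ on $L^2[0,1]$, with $Q=\{0\}$ and $x_0\equiv1$, shows that $\mathcal F$ contains

$$f_0(\tau)=\int_0^1\lambda\prod_{k<n}(1-\tau_k\lambda)^2\,d\lambda .$$

The polynomial $\prod_k(1-\tau_k\lambda)$ has linear coefficient $-\sum_k\tau_k$, and all norms on polynomials of degree at most $n$ are equivalent. Hence $f_0(\tau)\to\infty$ as $\|\tau\|\to\infty$.

Fix $\varepsilon\in(0,1)$. For each $f\in\mathcal F$, the function $(1-\varepsilon)f+\varepsilon f_0$ belongs to $\mathcal F$. It attains a minimum of at most $V_n$ in the compact set $D_\varepsilon=\{f_0\le V_n/\varepsilon\}$.

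Fan's minimax theorem [7] allows minimum and supremum to be exchanged for a function that is affine in each variable and continuous in the minimizing variable, when that variable ranges over a compact convex set and the other over a convex set. Applied to the probability measures on $D_\varepsilon$ and to $\mathcal F$, it yields $\pi_\varepsilon$ with

$$\int\big((1-\varepsilon)f+\varepsilon f_0\big)\,d\pi_\varepsilon\le V_n\qquad\text{for all }f\in\mathcal F.$$

Taking $f=f_0$ shows that the measures $\pi_\varepsilon$ are tight. Let $\pi$ be a weak cluster point as $\varepsilon\to0$. By lower semicontinuity, $\int f\,d\pi\le V_n$ for every $f\in\mathcal F$. □

Thus, once a bound on the operator norms is known, no self-adaptive rule for (1.3) has a better worst case than the expected error of a suitable random schedule that ignores the problem. By [3, 15], $V_n$ lies between constant multiples of $n^{-2}$ and $n^{-\log_2(1+\sqrt2)}$. Its exact order is left open.

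## References

[1] J.M. Altschuler, P.A. Parrilo, *Acceleration by stepsize hedging: silver stepsize schedule for smooth convex optimization*, Math. Program., 2025.

[2] J.M. Altschuler, P.A. Parrilo, *Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule*, arXiv:2412.05790.

[3] J. Bok, J.M. Altschuler, *Accelerating proximal gradient descent via silver stepsizes*, Proc. Conference on Learning Theory, 2025.

[4] C. Byrne, A. Moudafi, *Extensions of the CQ algorithm for the split feasibility and split equality problems*, J. Nonlinear Convex Anal., **18**(2017), 1485-1496.

[5] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8**(1994), 221-239.

[6] Q.-L. Dong, S. He, *Self-adaptive projection algorithms for solving the split equality problems*, Fixed Point Theory, **18**(2017), no. 1, 191-202.

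[7] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A., **39**(1953), 42-47.

[8] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, *Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems*, Proc. Conference on Learning Theory, 2020.

[9] G. Kornowski, O. Shamir, *Open problem: anytime convergence rate of gradient descent*, Proc. Conference on Learning Theory, 2024.

[10] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Mat. Metody, **12**(1976), 747-756.

[12] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Probl., **28**(2012), 085004.

[13] J. Ma, Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, preprint, 2026 (cited from memory; not used in the proofs).

[14] A. Moudafi, *Alternating CQ-algorithm for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal., **15**(2014), no. 4, 809-818.

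[15] A.S. Nemirovski, D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] B. Qu, N. Xiu, *A note on the CQ algorithm for the split feasibility problem*, Inverse Probl., **21**(2005), 1655-1665.

[17] Y. Wu, W. Zheng, Y. Cai, H. Luo, *Accelerating min-max optimization via power-law stepsizes*, preprint, 2026 (cited from memory; not used in the proofs).

[18] D. Young, *On Richardson's method for solving linear systems with positive definite matrices*, J. Math. Phys., **32**(1953), 243-255.

[19] T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, *Polyak-type extragradient methods for monotone root-finding problems*, arXiv:2609.26581.

[21] *Stepsize-based acceleration of gradient descent with unknown smoothness constants*, arXiv:2612.49304.
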